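# MINIMAX RATES OF CLASSIFICATION WHEN THE DENSITY IS A FUNCTION OF THE HALFSPACE DEPTH

Claude

*Autonomous unpublished manuscript*

The k nearest depth neighbours (kNDN) classifier rests on the assumption that the density of each group is a function of its depth. We determine what this assumption is worth for the halfspace depth. We consider all densities on $\mathbb R^d$, $d\ge2$, that are nondecreasing functions of their own halfspace depth and lie under a fixed exponentially decaying envelope. No symmetry or smoothness is assumed. Up to logarithmic factors, the minimax excess misclassification risk and the minimax $L_1$ risk of density estimation are both $n^{-1/3}$ for $d\le5$ and $n^{-2/(d+1)}$ for $d\ge5$. Convexity of the contours alone allows no rate better than $n^{-2/(d+5)}$. The optimal procedure is a minimum distance method, for which we give no efficient algorithm. A sample-split block version of kNDN is optimal, up to logarithms, for $d\le3$. It attains the rate $n^{-1/3}$, up to logarithms, in every dimension if the density is also bounded by a multiple of the cube root of the depth.

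*Keywords:* Bayes classifier, halfspace depth, k nearest depth neighbours, minimax rate, metric entropy

*Classification:* 62H30, 62G07, 52A27

## 1. INTRODUCTION

Nonparametric classification becomes difficult quickly as the dimension grows. Data depth offers a remedy: if the density is constant on the depth contours, distant observations of similar depth can be pooled.

Fraiman, Liu and Meloche [11] used this idea for density estimation, and Vencálek and Hlubinka [18] built the kNDN classifier on it. Their optimality theorem, like the related results of [12] and [14], concerns elliptically symmetric distributions. It is a consistency statement and gives no rate. The depth-based neighbours of Paindaveine and Van Bever [16] are consistent much more generally, but they are local.

Ellipticity is not what the pooling needs. It needs only that the density be a function of the depth. This fails for non-Euclidean $l_p$-symmetric densities [9], but it holds for an infinite-dimensional family with arbitrary convex supports. We ask how accurately one can classify on this whole family, and whether the curse of dimensionality is avoided there.

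Rates are known for the two simplest subfamilies. Monotone univariate profiles have the rate $n^{-1/3}$ [3], and uniform distributions on convex bodies have the rate $n^{-2/(d+1)}$ [6]. Our main result is that, under an exponential envelope and up to logarithms, the whole family is no harder than the harder of these two. An unknown continuum of depth contours thus costs no more than one monotone function and one convex body.

We know of no earlier rates for this family. The closest work assumes other kinds of structure: convex contours [17], homothetic contours and log-concavity [19], or a smooth function of a smooth index [13]. The accuracy of sample depth regions is studied in [7], and their relation to floating bodies in [15].

Section 2 introduces the notation and Section 3 states the results. Section 4 compares the rates. All proofs are given in the Appendix.

## 2. THE DEPTH AND THE CLASSIFICATION PROBLEM

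There are $K\ge2$ groups with priors $\pi_i$ and densities $f_i$ on $\mathbb R^d$, $d\ge2$. The training set consists of $n\ge3$ independent labelled observations, of which $n_i$ come from group $i$. The Bayes rule maximises $\pi_if_i(x)$.

The *excess risk* $\mathcal R(c)$ of a classifier $c$ is its probability of misclassification minus that of the Bayes rule. If $c(x)$ maximises some functions $\hat p_i(x)$, then

$$\mathcal R(c)\le\sum_{i=1}^K\|\hat p_i-\pi_if_i\|_1. \tag{1}$$

The halfspace depth with respect to a density $f$ is

$$D_f(x)=\min\Big\{\int_Hf:\ H\text{ a closed halfspace},\ x\in H\Big\}.$$

It is continuous, quasi-concave and at most $1/2$. The minimum is attained by a halfspace with $x$ on its boundary. We write $|S|$ for the volume of a set $S$ and $B(x,r)$ for a closed ball.

## 3. CLASSIFICATION OF DEPTH-CONTOURED DISTRIBUTIONS

### 3.1. The distributions considered

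**Definition 3.1.** Fix $A\ge1$. The class $\mathcal H$ consists of the probability densities $f$ such that, for all $x\in\mathbb R^d$,

(H1) $f(x)=\varphi(D_f(x))$ for some nondecreasing function $\varphi$,

(H2) $f(x)\le Ae^{-\|x\|/A}$.

The function $\varphi$ is unknown and may have jumps and flat parts. Condition (H1) holds for elliptically symmetric densities with a nonincreasing generator, and for the uniform density on the interior of any convex body.

Further examples are built from the outside inwards. Start with the uniform measure on any convex body. Add a uniform mass on one of its depth regions, then on a deeper region of the new measure, and so on. After finitely many steps, normalise. A halfspace of mass less than $\beta$ misses the region $\{D\ge\beta\}$. Hence no step changes the regions already used, and (H1) holds.

### 3.2. Optimal rates

Put
$$\rho=\min\Big\{\frac13,\frac2{d+1}\Big\}.$$
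Positive constants $c,C$ depend only on $d$, $A$ and $K$.

**Theorem 3.2.**

(a) There is an estimator $\hat f$ with values in $\mathcal H$ such that, for a sample of size $n$ from any density $p$,
$$\mathrm E\|\hat f-p\|_1\le C(\log n)^C\Big(n^{-\rho}+\inf_{f\in\mathcal H}\|p-f\|_1\Big).$$

(b) There is a classifier $\hat c$ such that, for all priors and all $f_1,\dots,f_K\in\mathcal H$,
$$\mathrm E\,\mathcal R(\hat c)\le C(\log n)^Cn^{-\rho}.$$

(c) Let $A\ge A_0(d)$. Every estimator has $L_1$ risk at least $cn^{-\rho}$ for some $f\in\mathcal H$. Every classifier has expected excess risk at least $cn^{-\rho}$ for some two groups with equal priors and densities in $\mathcal H$.

The lower bounds use standard constructions; see [3], [6] and, for classification, [20]. The new content is in (a) and (b). It does not follow from the convexity of the depth regions.

**Proposition 3.3.** Let $A\ge A_0(d)$, and replace (H1) by the weaker assumption that all sets $\{f>t\}$ are convex. Then both lower bounds of Theorem 3.2(c) hold with $n^{-2/(d+5)}$ in place of $n^{-\rho}$.

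The proof of (a) uses the fact that a contour of $f$ is determined by halfspace masses of the part of $f$ outside it. These masses can be described economically, cap by cap. A first description shows that the $L_1$ entropy of $\mathcal H$ at radius $\sigma$ is at most $\sigma^{-a}$, up to logarithms, where
$$a=\max\{2,(d-1)/2\}.$$
For $d\ge5$ this is the entropy of a single convex body.

The usual argument from this entropy gives only the rate $n^{-1/(a+2)}$. We therefore use the first description to obtain a second, shorter one. It shows that a long description is needed only on layers of small volume, where the sampling variance is small. This gives $n^{-1/(a+1)}=n^{-\rho}$.

### 3.3. A block version of the kNDN classifier

The following variant of the rule in [18] uses a split sample and disjoint neighbourhoods.

In group $i$, take two disjoint subsamples of size $m_i=\lfloor n_i/2\rfloor$. Compute the sample halfspace depth from the first one. Order $\mathbb R^d$ by decreasing sample depth, breaking ties by increasing norm. Cut $\mathbb R^d$ into consecutive blocks after every $k$th point of the second subsample.

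Let $V_i(x)$ be the volume of the block containing $x$; it is infinite for the last block. The classifier is
$$\hat c_k(x)=\arg\min_iV_i(x).$$

**Theorem 3.4.** Let $k=\lceil n^{2/3}\rceil$ and $f_1,\dots,f_K\in\mathcal H$. For all priors,
$$\mathrm E\,\mathcal R(\hat c_k)\le C(\log n)^C\big(n^{-1/3}+n^{-2/(d+3)}\big).$$
Suppose that every $f_i$ also satisfies

(H3) $f\le A\,D_f^{1/3}$.

Then the term $n^{-2/(d+3)}$ can be omitted. For $A\ge A_0(d)$, no classifier has a worst-case expected excess risk smaller than $cn^{-1/3}$ under (H1)–(H3).

Condition (H3) holds, for example, for every normal distribution when $A$ is large enough.

### 3.4. Practical issues

- The procedure of Theorem 3.2 uses $A$ and searches a very large family. It is a benchmark, and we claim no efficient implementation.
- The rule $\hat c_k$ does not use $A$. It needs the volumes of sample depth regions, intersected with balls where ties are broken.
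- The dimension is fixed. The constants and the powers of $\log n$ grow with $d$.

## 4. COMPARISON OF THE RATES

Table 1 lists the exponents $b$ in the rate $n^{-b}$, ignoring logarithms. The envelope (H2) is assumed throughout.

| Setting | $d=2$ | $3$ | $4$ | $5$ | $6$ | $10$ |
|---|---|---|---|---|---|---|
| Convex contours: no classifier exceeds | 2/7 | 1/4 | 2/9 | 1/5 | 2/11 | 2/15 |
| (H1): guaranteed for block kNDN | 1/3 | 1/3 | 2/7 | 1/4 | 2/9 | 2/13 |
| (H1): minimax | 1/3 | 1/3 | 1/3 | 1/3 | 2/7 | 2/11 |
| (H1), (H3): minimax, attained by block kNDN | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |

**Tab. 1.** Exponents of the excess risk.

The term $n^{-2/(d+1)}$ has a familiar meaning. For the uniform distribution on a ball, it is the order of the probability that a new point lies outside the convex hull of the sample [2]. Such points are the *outsiders* examined numerically in [18].

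## 5. CONCLUDING REMARKS

Under (H1) and (H2), the univariate rate is attainable, up to logarithms, exactly when $d\le5$. In higher dimensions the only further cost is that of learning one convex body. This cost disappears under (H3).

Three questions remain open here. We have not shown that the exponent $2/(d+3)$ for the block rule is sharp. Polynomial tails, such as those of the Cauchy distribution, are not covered. Finally, we have not determined the exact logarithmic factors.

## APPENDIX

We may assume that $n$ is large. We write $U\lesssim V$ if $U\le C(\log n)^CV$. Four known results are used.

- **(F1)** [8] For $T\le R$, a convex body in $B(0,R)$ is contained in a polytope with at most $C(R/T)^{(d-1)/2}$ facets at Hausdorff distance at most $T$ from it.
- **(F2)** [5] For $T\le R$, the convex bodies in $B(0,R)$ have a Hausdorff $T$-net of log-cardinality at most $C(R/T)^{(d-1)/2}$.
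- **(F3)** [2] The union of all caps of volume at most $v$ of a convex body $S$ has volume at most $C|S|^{(d-1)/(d+1)}v^{2/(d+1)}$.
- **(F4)** [4, Theorem 5.1] Let $P_m$ be the empirical measure of $m\le n$ independent points from $P$. With probability at least $1-1/n$, all halfspaces satisfy $|\sqrt{P_m(H)}-\sqrt{P(H)}|\le C\sqrt{\log n/m}$.

### Proof of Theorem 3.2(a) and (b)

**Step 1: Levels and bands.**

For $f\in\mathcal H$ and $t>0$, the set $L_f(t)=\{f>t\}$ is bounded and convex. Let $\beta_f(t)$ be the infimum of $D_f$ on this set, and put $\beta_f(t)=1$ if it is empty. By (H1),
$$x\notin L_f(t)\ \Longrightarrow\ D_f(x)\le\beta_f(t). \tag{2}$$

Suppose that a halfspace $H$ meets $L_f(t)$. Let $H'\subset H$ be the parallel halfspace that touches the closure of $L_f(t)$ from outside. By continuity of the depth,
$$\int_{H'}f\ge\beta_f(t),\qquad\text{and}\qquad f\le t\ \text{ a.e. on }H'. \tag{3}$$

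By (H2), $\int\min(f,s)\le Cs(1+\log(1/s))^d$ for $s\le1$. Hence there is a constant $t_1\in(0,1)$ such that $L_f(t_1)$ has probability at least $3/4$ for all $f\in\mathcal H$.

This set has bounded diameter and volume at least $3/(4A)$, so it contains a ball of a fixed radius $r_0$. A slab of width $w$ has probability at most $Cw$. Therefore there is a constant $w_0\in(0,1]$ such that
$$\int_Hf\le\tfrac12\ \Longrightarrow\ L_f(t_1)\text{ has a point at distance at least }w_0\text{ from }H. \tag{4}$$

Put $t_0=A$ and $t_j=2^{1-j}t_1$. For $j\ge1$ define the *band* $f_j$ and its body $S_j(f)$ by
$$f_j=\min(f,t_{j-1})-\min(f,t_j),\qquad S_j(f)=\overline{L_f(t_j)}.$$
In Steps 1–7, subscripts on $f$ and $g$ denote bands. We have $0\le f_j\le Ct_j\mathbf 1_{S_j(f)}$.

Only the $O(\log n)$ bands with $t_j\ge n^{-2d-1}$ will be used. Their bodies lie in $B(0,R)$, where $Ae^{-R/A}=n^{-2d-1}$, so $R\lesssim1$. Call a convex body *fat* if it lies in $B(0,R+1)$ and contains a ball of radius $r_0$.

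Put $T_0=w_0/2$. Let $\varepsilon$ be the number of the form $2^{-l}T_0$ in $(n^{-\rho}/2,n^{-\rho}]$. The *scales* are the numbers $2^{-l}T_0$ in $[\varepsilon,T_0]$. Note that $\varepsilon^{a+1}$ is of order $1/n$.

**Step 2: Caps and cells.**

For a convex body $S$ and a unit vector $u$, let $C_S(u,T)$ be the set of points of $S$ within distance $T$ of the supporting hyperplane with outer normal $u$. For a halfspace $H$, let $H[\sigma]$ be the slab of points of $H$ within distance $\sigma$ of $\partial H$.

**Lemma A.1.** Let $S$ be fat.

(i) For $\lambda\ge1$, $|C_S(u,\lambda T)|\le\lambda^d|C_S(u,T)|$. The cap $C_S(u,T)$ contains a ball of radius $\gtrsim\min(T,1)$.

(ii) If $T\le1$ and $S\subset\Pi\subset S+B(0,T)$ with $\Pi$ convex, then $|C_\Pi(u,3T)|\lesssim|C_S(u,T)|$.

(iii) Suppose that $H$ cuts from $S$ a cap of height $T\ge\sigma$, and that $S$ has a point at distance at least $w_0/2$ from $H$. Then $|S\cap H[\sigma]|\gtrsim(\sigma/T)|S\cap H|$.

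(iv) Let $L$ be convex, and let the convex body $Q$ contain a ball of radius $r$. Then
$$|\{x\in L\cap Q:\ B(x,\sigma)\not\subset L\}|\le d\sigma|Q|/r.$$

*Proof.* Both parts of (i) follow by a homothety centred at a top point of the cap.

For (ii), put the origin at the centre of the inscribed ball. Then $\Pi\subset\lambda S$ with $\lambda=1+T/r_0$. Hence $C_\Pi(u,3T)\subset\lambda C_S(u,T')$ with $T'\lesssim T$, and (i) applies.

For (iii), let $s(y)$ be the area of the section of the cap at distance $y$ from $\partial H$. A homothety from the given point shows that $s(y)\gtrsim s(y')$ for $0\le y\le y'\le T$. Take $y'=yT/\sigma$ and integrate over $0\le y\le\sigma$.

For (iv), the boundary of any inner parallel set of $L$ has, inside $Q$, area at most the surface area of $Q$. The latter is at most $d|Q|/r$. Apply the coarea formula. □

The next lemma is a version of the cap covering by width of Arya, da Fonseca and Mount [1]. Its proof uses Macbeath regions, as in [2] and [10].

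**Lemma A.2.** For a fat body $\Pi$ and a scale $T$, there is a family of $\lesssim T^{-(d-1)/2}$ convex bodies, called *cells*, with the following properties. Each cell contains a ball of radius $\gtrsim T$. Each cap $C_\Pi(u,3T)$ lies in a cell of volume at most $C|C_\Pi(u,3T)|$. The body $\Pi$ is itself a cell.

*Proof.* Put $M(z)=(\Pi-z)\cap(z-\Pi)$, and let $z$ be the centroid of $\Gamma=C_\Pi(u,3T)$. Since $z-\Gamma\subset d(\Gamma-z)$, we have
$$\Gamma\subset z+dM(z),\qquad z+M(z)\subset C_\Pi(u,6T).$$
Thus $|M(z)|$ and $|\Gamma|$ are comparable within constants.

Suppose that $z+p/2=z'+p'/2$, with $p\in M(z)$ and $p'\in M(z')$. For $y\in M(z')$,
$$z+\frac y3=\frac23\Big(z'+\frac{p'+y}2\Big)+\frac13(z-p)\in\Pi .$$
Hence $M(z')\subset3M(z)$, and likewise $M(z)\subset3M(z')$. It follows that $z'-z\in2M(z)$.

Choose a maximal family of such centroids $z_l$ for which the regions $z_l+M(z_l)/2$ are disjoint. Take as cells the bodies $z_l+(3d+2)M(z_l)$, together with $\Pi$. The inclusions above give the required covering and volume bounds. It remains to count the regions.

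There are $O(\log n)$ dyadic ranges for $|M(z_l)|$. Fix one of them, $(v/2,v]$. Call an open halfspace *light* if it cuts from $\Pi$ a volume at most $(3d)^dv$. Let $F$ be the compact convex set obtained by removing all light halfspaces from $\Pi$.

By Helly's theorem, every compact convex subset of $\Pi$ disjoint from $F$ is covered by $d+1$ light halfspaces. It therefore has volume at most $Cv$. If $F$ is empty, this applies to $\Pi$, and the range contains $O(1)$ regions.

Suppose that $F$ is not empty. Each region lies in a cap of height $6T$, and the open halfspace cutting off the parallel cap of height $7T$ is light. So each region is at distance at least $T$ from $F$.

Apply (F1) to $F+B(0,T/3)$ with error $T/3$. We obtain $\lesssim T^{-(d-1)/2}$ closed halfspaces that are disjoint from $F$ and cover all the regions. Each cuts from $\Pi$ a volume at most $Cv$. The regions are disjoint and have volume at least $cv$, so their number is $\lesssim T^{-(d-1)/2}$. □

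The *cost* of a partition is the logarithm of its number of classes. Costs add under successive refinements.

**Lemma A.3.** Consider the functions $h$ on $B(0,R)$ with $|h|\le A$ and $\|h\|_1\le\mu$, where $n^{-C}\le\mu\le n^C$. Let $n^{-2/5}\le\eta\le1$. These functions have a partition of cost $\lesssim\eta^{-2}$ such that, within each class,
$$\sup_H\Big|\int_H(h-h')\Big|\le\eta\mu.$$

*Proof.* By (F4), the measure $h_+dx$ is within $\eta\mu/20$, on all halfspaces, of a measure with $\lesssim\eta^{-2}$ atoms of equal weight.

Round the positions and the weight to multiples of a sufficiently high power of $1/n$. A slab of that width has atomic mass at most $\eta\mu/10$ plus its $h_+$-mass, which is negligible. The total error therefore stays below $\eta\mu/4$.

Do the same for $h_-$, and classify $h$ by the two rounded measures. □

**Step 3: Cap masses determine the contours.**

By (F2), for each band $j$ and scale $T$ we can assign to $f$ a convex body $\Pi_{j,T}(f)$ with
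$$S_j(f)\subset\Pi_{j,T}(f)\subset S_j(f)+B(0,T),$$
taken from a fixed list of log-cardinality $\lesssim T^{-(d-1)/2}$. For each body on the list, fix its cells at scale $T$.

Say that $f,g\in\mathcal H$ *agree at $(j,T)$ with accuracy $\sigma$* if $\Pi_{j,T}(f)=\Pi_{j,T}(g)$ and, for every cell $Q$ of this body and every halfspace $H$,
$$\Big|\int_{H\cap Q}(f_j-g_j)\Big|\le t_j\,\frac\sigma T\,|Q|. \tag{5}$$

**Lemma A.4.** There is a number $1\le\Lambda\lesssim1$ with the following property. Let $\sigma,\tau$ be scales, let $t_i\ge n^{-d-1}$, and let $t\in[t_i,t_{i-1}]$. Put $J=\{j\ge i:\ t_j\ge t_in^{-d}\}$. Suppose that

- $f$ and $g$ agree with accuracy $\sigma$ at $(j,T)$ for all $j\in J$ and all scales $T\ge\tau$;
- $|\beta_f(t)-\beta_g(t)|\le t_in^{-d}$.

If $B(x,\tau)\subset S_i(f)$ and $B(x,\Lambda\sigma)\subset L_f(t)$, then $x\in L_g(t)$.

*Proof.* Suppose that $x\notin L_g(t)$. By (2), there is a halfspace $H$ with $x\in\partial H$ and $\int_Hg\le\min\{\beta_g(t),1/2\}$.

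For $j\in J$, let $T_j$ be the height of the cap $S_j(f)\cap H$. Then $T_j\ge\max\{\tau,\Lambda\sigma\}$. Put
$$s=\sum_{j\in J}t_j\,\frac{|S_j(f)\cap H|}{T_j}.$$

We first compare the masses of $H$. Let $T$ be the largest scale not exceeding $T_j$, so that $T\ge\tau$. Put $\Pi=\Pi_{j,T}(f)$; it contains the supports of $f_j$ and $g_j$.

If $T<T_0$, the cap $\Pi\cap H$ has height less than $3T$. By Lemmas A.2 and A.1(ii), it lies in a cell $Q$ with $|Q|/T\lesssim|S_j(f)\cap H|/T_j$. If $T=T_0$, the cell $Q=\Pi$ has the same property, by Lemma A.1(i).

Now sum (5) over $J$. We have $\min(f,t_{i-1})=\sum_{j\ge i}f_j$, and the bands $j\ge i$ outside $J$ have total mass $\lesssim t_in^{-d}$. So, for some $\Lambda_1\lesssim1$ independent of $\Lambda$,
$$\int_Hg\ \ge\ \int_H\min(f,t_{i-1})-\Lambda_1\big(\sigma s+t_in^{-d}\big). \tag{6}$$

The halfspace $H'$ in (3) lies beyond the slab $H[\Lambda\sigma]$. Hence
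$$\int_H\min(f,t_{i-1})\ge\beta_f(t)+Z,\qquad Z=\int_{H[\Lambda\sigma]}\min(f,t_{i-1}). \tag{7}$$

We bound $Z$ from below in two ways. Apply (4) to $g$. Since $S_j(g)\subset S_j(f)+B(0,T_0)$, each $S_j(f)$ has a point at distance at least $w_0/2$ from $H$. Also
$$\min(f,t_{i-1})\ge\tfrac12\sum_{j\in J}t_j\mathbf 1_{S_j(f)}\quad\text{a.e.}$$
Lemma A.1(iii) therefore gives $Z\gtrsim\Lambda\sigma s$.

The slab also contains half of $B(x,\Lambda\sigma)$. This gives $Z\ge ct_i\varepsilon^d\ge ct_in^{-d/3}$.

Choose $\Lambda\lesssim1$ so that $Z\ge2\Lambda_1\sigma s$. For large $n$, (6) and (7) then give
$$\int_Hg>\beta_f(t)+t_in^{-d}\ge\beta_g(t),$$
a contradiction. □

The *$\sigma$-grid* of band $i$ consists of $\lceil1/\sigma\rceil+1$ equally spaced levels from $t_i$ to $t_{i-1}$. Suppose that $|E\cap(L_f(t)\triangle L_g(t))|\le v$ for all levels of this grid. Summing over the levels gives
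$$\int_E|f_i-g_i|\le Ct_i\,(v+\sigma|E|). \tag{8}$$

**Step 4: The first description.**

For a scale $\sigma$, partition $\mathcal H$ by recording the following data, for all bands with $t_j\ge n^{-2d-1}$ and all scales $T\ge\sigma$:

- the body $\Pi_{j,T}(f)$;
- for each of its cells $Q$, the class of $f_j\mathbf 1_Q$ from Lemma A.3, with $\mu=Ct_j|Q|$ and $\eta=\sigma/(CT)$;
- the values $\beta_f(t)$ on the $\sigma$-grids, to within $n^{-2d-1}$.

Since $T\le1$, the cost is
$$\lesssim\ \max_{T\ge\sigma}T^{-(d-1)/2}(T/\sigma)^2+\sigma^{-1}\ \lesssim\ \sigma^{-a}. \tag{9}$$

Let $f,g$ belong to one class, and let $t_i\ge n^{-d-1}$. Apply Lemma A.4 with $\tau=\sigma$, in both directions. It shows that, at the grid levels, $L_f(t)$ and $L_g(t)$ differ only within distance $\Lambda\sigma$ of their boundaries.

By Lemma A.1(iv) and (8), every convex body $Q$ containing a ball of radius $r\le1$ therefore satisfies
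$$\int_Q|f_i-g_i|\lesssim t_i\,\frac\sigma r\,|Q|. \tag{10}$$
With $Q=B(0,R)$, this also gives the entropy bound mentioned in Section 3.2.

**Step 5: The second description.**

We claim that, for each scale $\tau$, the class $\mathcal H$ has a partition of cost
$$\lesssim\ \varepsilon^{1-a}/\tau \tag{11}$$
such that any $f,g$ in one class have these two properties:

- they agree with accuracy $\varepsilon$ at $(j,T)$ whenever $t_j\ge n^{-d-1}$ and $T\ge\tau$;
- their values $\beta(t)$ on the $\varepsilon$-grids of these bands differ by at most $n^{-d-1}$.

Fix a scale $T\ge\tau$. Choose a scale $\sigma\in[\varepsilon,T]$ within a factor two of $\varepsilon(T/\varepsilon)^{1/a}$. Record the class of $f$ from Step 4 for this $\sigma$. By (9), this costs $\lesssim\varepsilon^{1-a}/T$. It also determines $\Pi_{j,T}(f)$.

Fix a representative $f^*$ of each such class. By (10), for every cell $Q$ of $\Pi_{j,T}(f)$,
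$$\|(f_j-f_j^*)\mathbf 1_Q\|_1\lesssim t_j\,\frac\sigma T\,|Q|.$$
Apply Lemma A.3 to these differences. To obtain (5) with accuracy $\varepsilon$, it suffices to take $\eta\gtrsim\varepsilon/\sigma$.

Since $a\ge2$, the cost for one cell is
$$\lesssim(T/\varepsilon)^{2/a}\le(T/\varepsilon)^{a-1}.$$
There are $\lesssim T^{-a}$ cells, so the cost for all of them is again $\lesssim\varepsilon^{1-a}/T$.

Sum over $T\ge\tau$ and over the bands. Recording the values $\beta_f(t)$ costs $\lesssim\varepsilon^{-1}\le\varepsilon^{1-a}/\tau$. This proves the claim.

**Step 6: Approximation on layers.**

Let $i^*$ be the last band with $t_{i^*}\ge1/n$. For each scale $\tau$ and each class from Step 5, fix a representative $g$. We define *pieces*, which are pairs $(W,h)$ of a set and a function.

For $i\le i^*$, put $\Pi=\Pi_{i,\tau}(g)$ and
$$I=\{x:\ B(x,2\tau)\subset\Pi\},\qquad W=\{x\in I:\ B(x,5\tau)\not\subset\Pi,\ g(x)\le t_{i-1}\},\qquad h=g.$$
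Add one outer piece, with $\Pi=\Pi_{i^*,\tau}(g)$:
$$W=\big(B(0,R)\cap(\Pi+B(0,4\tau))\big)\setminus\Pi,\qquad h=0.$$
For $\tau=T_0$, omit the restrictions involving $5\tau$ and $4\tau$.

Every piece of scale $\tau$ has $|W|\lesssim\tau$. The logarithm of the number of these pieces is bounded as in (11).

The *pieces of $f$* are those of its classes at all scales. There are $\lesssim1$ of them. We show that
$$\int_W|f-h|\lesssim\varepsilon\ \text{ for each piece of }f,\qquad\Big|B(0,R)\setminus\bigcup W\Big|\lesssim\varepsilon. \tag{12}$$

On an outer piece, $f\le2/n$, which gives the first bound.

Consider a piece of band $i$. Since $\Pi\subset S_i+B(0,\tau)$ for both $f$ and $g$, every $x\in I$ satisfies $B(x,\tau)\subset S_i(f)\cap S_i(g)$. Lemmas A.4 and A.1(iv) give
$$|I\cap(L_f(t)\triangle L_g(t))|\lesssim\varepsilon \tag{13}$$
for all $t$ in the $\varepsilon$-grid of band $i$, including $t=t_{i-1}$.

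On $W\setminus L_f(t_{i-1})$ we have $f-g=f_i-g_i$, so (8) applies there. The rest of $W$ has volume $\lesssim\varepsilon$ by (13). This proves the first bound in (12).

For the second bound, discard the points within $2\varepsilon$ of the boundary of some $S_i(f)$, $i\le i^*$. Their volume is $\lesssim\varepsilon$. Let $x$ be one of the remaining points of $B(0,R)$.

Suppose that $t_i<f(x)\le t_{i-1}$ with $i\le i^*$. Take the largest scale $\tau$ with $B(x,2\tau)\subset S_i(f)$. Then $x$ lies in the corresponding piece, unless it lies in the set (13) for $t=t_{i-1}$.

Otherwise $x$ is outside $S_{i^*}(f)$. It then lies in the outer piece of the largest scale $\tau$ for which $2\tau$ does not exceed its distance from $S_{i^*}(f)$. This proves (12).

**Step 7: The estimator.**

We use the minimum distance method of Yatracos [21], restricted to the pieces. Let $\mathcal E$ be the finite family of all sets
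$$W\cap W'\cap\{h>h'\}\qquad\text{and}\qquad W\cap W'\cap\{h\le h'\},$$
where $(W,h)$ and $(W',h')$ are pieces. Write $\|\nu\|_{\mathcal E}=\max_{E\in\mathcal E}|\nu(E)|$, identifying densities with measures.

Let $(W,h)$ be a piece of $f$ and $(W',h')$ a piece of $f'$. On each of the two sets above, $h-h'$ has constant sign. By the first bound in (12),
$$\int_{W\cap W'}|f-f'|\lesssim\|f-f'\|_{\mathcal E}+\varepsilon.$$
Sum over the pairs of pieces, and use the second bound in (12) together with (H2). We obtain
$$\|f-f'\|_1\lesssim\|f-f'\|_{\mathcal E}+\varepsilon\qquad\text{for all }f,f'\in\mathcal H. \tag{14}$$

Let $P_n$ be the empirical measure of a sample from $p$. Fix $f\in\mathcal H$ and put $\Delta=\|p-f\|_1$.

Consider the sets in $\mathcal E$ for which the smaller of the two scales is $\tau$. Each has probability $\lesssim\tau+\Delta$. By (11), the logarithm of their number, divided by $n$, is $\lesssim\varepsilon^2/\tau$. Bernstein's inequality and a union bound give
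$$\mathrm E\|P_n-p\|_{\mathcal E}\lesssim\sum_\tau\Big(\sqrt{(\tau+\Delta)\,\varepsilon^2/\tau}+\varepsilon^2/\tau\Big)\lesssim\varepsilon+\Delta,$$
where we used $\tau\ge\varepsilon$.

Let $\hat f$ minimise $\|P_n-f'\|_{\mathcal E}$, to within $1/n$, over a countable $L_1$-dense subset of $\mathcal H$. Then $\|\hat f-f\|_{\mathcal E}\le2\|P_n-f\|_{\mathcal E}+1/n$. Together with (14), this proves (a).

For (b), apply (a) within each group, conditionally on the labels, and maximise $(n_i/n)\hat f_i$. For a group with fewer than three observations, use any density. We have $(n_i/n)n_i^{-\rho}\le n^{-\rho}$ and $\mathrm E|n_i/n-\pi_i|\le n^{-1/2}$. Hence (b) follows from (1). □

### Proof of Theorem 3.2(c) and Proposition 3.3

We use Assouad's argument. The priors are equal, and the second group has a fixed density $q$. The first group has a density $f_\omega$, where $\omega\in\{-1,1\}^m$. Suppose that

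- changing one coordinate of $\omega$ moves $f_\omega$ by a squared Hellinger distance at most $C/n$;
- there are disjoint sets $U_l$ such that $\omega_l(f_\omega-q)\ge\gamma$ on $U_l$ for all $\omega$.

For $x\in U_l$, the decision $\hat c(x)$ is a test of $\omega_l$. Its error probability, averaged over $\omega$, is at least $c$. Thus the average excess risk is at least $c\gamma\sum_l|U_l|$.

The same argument applies when all $n$ observations come from $f_\omega$. Comparing an estimate with $q$ and using (1) then gives the same lower bound for its $L_1$ risk. We use three constructions.

*Caps.* Take $m\ge cn^{(d-1)/(d+1)}$ disjoint caps $U_l$ of the unit ball, each of volume $1/n$. Let $f_\omega$ be uniform on the interior of the convex body obtained by removing the caps with $\omega_l=-1$. Let $q$ be uniform on the open ball of radius two. Here $\gamma\ge c$, and the bound is $cn^{-2/(d+1)}$.

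*Shells.* Let $q$ be the standard normal density, and let $m=\lceil n^{1/3}\rceil$. Divide $\{1\le\|x\|\le2\}$ into $m$ shells of equal width.

On each shell choose a radial bump $\chi_l$ with $|\chi_l|\le1$, zero integral and Lipschitz constant at most $Cm$. Choose it so that $\chi_l\ge1/2$ on a set $U_l$ of volume at least $c/m$. Put
$$f_\omega=q+\frac cm\sum_l\omega_l\chi_l.$$
For small $c$, this density is radially decreasing and lies between $q/2$ and $2q$. It therefore satisfies (H1)–(H3) for large $A$. The squared Hellinger distances are at most $Cm^{-3}$, and the bound is $cn^{-1/3}$. This proves Theorem 3.2(c) and the last assertion of Theorem 3.4.

*Convex contours.* Keep the normal density $q$ and put $\eta=n^{-2/(d+5)}$. In polar coordinates $(r,\theta)$, pack the same annulus with $m\asymp\eta^{-(d+1)/2}$ cells of radial width $\eta$ and angular width $\sqrt\eta$.

On each cell choose a smooth bump $\chi_l$ with zero integral and $|\partial_r^\alpha\partial_\theta^{\alpha'}\chi_l|\le C\eta^{-\alpha-|\alpha'|/2}$. Require $\chi_l\ge1/2$ on a fixed fraction $U_l$ of the cell. Put $f_\omega=q+c\eta\sum_l\omega_l\chi_l$.

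For small $c$, this density decreases along rays. By implicit differentiation, the first two derivatives of each contour $r(\theta)$ are $O(c)$. The contours are therefore convex. The squared Hellinger distances are at most $C\eta^2/m\le C/n$, and the bound is $c\eta$. □

### Proof of Theorem 3.4

Fix one group, with density $f$ and subsamples of size $m\ge k$. Let $\hat D$ be its sample depth, and put $\tilde f=k/(mV)$.

**Step 1: The density is almost a monotone function of the sample depth.**

By (F4), with probability at least $1-1/n$,
$$\big|\sqrt{\hat D}-\sqrt{D_f}\big|\le\xi:=C\sqrt{\log n/m}.$$
On this event put $\bar f=\varphi\big((\sqrt{\hat D}-\xi)_+^2\big)$. Then $\bar f\le f$, and $\bar f$ is nonincreasing along our ordering.

Fix $t\ge1/n$. Write $L=L_f(t)$ and $\beta=\beta_f(t)$. The set $\{\bar f\le t<f\}$ is contained in
$$E_t=\{x\in L:\ D_f(x)\le\beta+\delta\},\qquad\delta=4\xi\sqrt\beta+4\xi^2.$$

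Let $x\in L$, and let $H$ attain its depth. By (3), $D_f(x)\ge\beta+t|L\cap H|$. Hence (F3) gives
$$|E_t|\lesssim(\delta/t)^{2/(d+1)}. \tag{15}$$

Next suppose that $\beta\ge\xi^2$ and $B(x,\sigma)\subset L$, with $\sigma\le1$. By (4) and Lemma A.1(iii),
$$|L_f(s)\cap H[\sigma]|\gtrsim\sigma|L_f(s)\cap H|\qquad\text{for }n^{-2}\le s\le t_1.$$
This is trivial when the cap has height less than $\sigma$.

Integrate over $s$ and use $\min(f,t_1)\ge t_1f/A$. The levels below $n^{-2}$ have mass $\lesssim n^{-2}$, which is negligible against $\beta$. We obtain $\int_{H[\sigma]}f\gtrsim\sigma\beta$. By (3), it follows that $D_f(x)-\beta\gtrsim\sigma\beta$.

Lemma A.1(iv) now gives
$$|E_t|\lesssim\min\{1,\xi/\sqrt\beta\}. \tag{16}$$
This bound is trivial when $\beta<\xi^2$.

Take the geometric mean of (15) and (16) with weights $(d+1)/(d+3)$ and $2/(d+3)$. For every $\beta$ it gives $|E_t|\lesssim(\xi^2/t)^{2/(d+3)}$. The levels below $1/n$ have mass $\lesssim1/n$. Integration over $t$ therefore yields
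$$\|f-\bar f\|_1\lesssim m^{-2/(d+3)}. \tag{17}$$

Under (H3) we have $\beta\ge(t/A)^3$. Then (16) gives instead
$$\|f-\bar f\|_1\lesssim\int_0^A\min\{1,\xi t^{-3/2}\}\,dt+\frac1n\lesssim m^{-1/3}. \tag{18}$$

**Step 2: The error of the blocks.**

Condition on the first subsample. Ties in the ordering have probability zero. So the probability $p_b$ of a full block $b$ is a sum of $k$ uniform spacings, and the last block consists of at most $k$ spacings. It follows that
$$\mathrm E\sum_{b\text{ full}}|p_b-k/m|\le Ck^{-1/2},\qquad\mathrm E\max_bp_b\lesssim k/m.$$

It remains to compare $f$ with its averages over the full blocks. Let $l_b$ and $u_b$ be the infimum and the supremum of $\bar f$ on $b$. Since $f\ge\bar f\ge l_b$ there, the $L_1$ distance between $f$ and its average on $b$ is at most
$$2\int_b(f-\bar f)+2\int_b(\bar f-l_b).$$

The blocks with $u_b\le1/n$ contribute $\lesssim1/n$ to the second term. For each of the others,
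$$\int_b(\bar f-l_b)\le p_b\min\{1,\log(u_b/l_b)\}.$$
Since $l_b\ge u_{b+1}$, these minima add up to at most $1+\log(An)$.

Altogether, $\mathrm E\|\tilde f-f\|_1$ is $\lesssim k^{-1/2}+k/m$ plus the right-hand side of (17), or of (18) under (H3). The exceptional event of Step 1 contributes at most $2/n$.

The rule $\hat c_k$ maximises $(2m_i/n)\tilde f_i=2k/(nV_i)$. A group with $m_i<k$ has $\tilde f_i=0$ and weight $2m_i/n\le2k/n$. Multiply the other error bounds by $2m_i/n$, use $\mathrm E|2m_i/n-\pi_i|\le Cn^{-1/2}$, and apply (1) with $k=\lceil n^{2/3}\rceil$. □
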